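\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bb{\mathbf{b}}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\begin{frontmatter}

\title{Feedback Control of Convection-Cooling: From Sharp Decay Rates to Enhanced Cooling under Small Random Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear feedback law for convection-cooling that Hu, Liu and Wang derived by instantaneous control. Their decay estimates require a large control weight $\gamma$ and do not distinguish the feedback from pure diffusion. On bounded Lipschitz domains in dimensions two and three, we prove that for every $\gamma>0$ the closed-loop system is well posed in $L^2$, and that the temperature fluctuation, its gradient and its Laplacian decay at the rate of the heat equation. For an open dense set of data this rate is not exceeded. We then show, on $C^{1,1}$ domains and boxes, that the feedback does enhance cooling once the velocity is perturbed by a bounded random field of arbitrarily small amplitude $\sigma$ that is nondegenerate at all scales. At each positive time the expected variance is then at most $C\gamma$, where $C$ is independent of the initial temperature and grows only like a power of $\log(1/\sigma)$. The order in $\gamma$ is optimal, and the bound is false for $\sigma=0$. In the same setting, adjusting $\gamma$ at sampling times yields any prescribed exponential rate in mean square.
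\end{abstract}

\end{frontmatter}

\section{Introduction}

Stirring helps to cool a hot region because it creates thin structures on which conduction acts quickly. A controller that measures the temperature can try to choose the stirring accordingly, and one would like to know whether such a controller really does better than conduction alone. We examine this question in a bounded connected Lipschitz domain $\Omega\subset\mathbb{R}^d$, $d=2,3$, with boundary $\Gamma$. The temperature $T$ and the velocity $\bv$ obey
\begin{align}
&\partial_tT=\kappa\Delta T-\bv\cdot\nabla T,\qquad \nabla\cdot\bv=0\quad\text{in }\Omega,\label{state}\\
&\frac{\partial T}{\partial n}\Big|_\Gamma=0,\qquad \bv|_\Gamma=0,\qquad T(0)=T_0,\label{bc}
\end{align}
with diffusivity $\kappa>0$. The spatial average of $T$ is conserved, and we take it to be zero.

Let $V=\{\xi\in H^1_0(\Omega)^d:\nabla\cdot\xi=0\}$, with inner product $\langle\xi,\tilde\xi\rangle_V=(\nabla\xi,\nabla\tilde\xi)$. Write $\mathbb{P}$ for the Leray projector, $A$ for the Stokes operator and $\lambda_1$ for the first positive Neumann eigenvalue of $-\Delta$. By the method of instantaneous control, Hu, Liu and Wang \cite{HLW} obtained the feedback law
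\begin{align}
\bv=\frac{\tau}{\gamma}F(T),\qquad F(T)=A^{-1}\mathbb{P}\big((KT)\nabla T\big),\qquad K=(I-\kappa\tau\Delta)^{-1}.\label{law}
\end{align}
Here $K$ carries the Neumann condition, $\tau>0$ is a design parameter and $\gamma>0$ is the control weight. Their stability theorem \cite[Section 3.3]{HLW} gives a unique solution for $T_0\in H^1\cap L^\infty$. If $\tau/\gamma^2$ is small in terms of $\kappa$ and $T_0$, it also gives exponential decay of $\nabla T$ and, for $T_0\in H^2$, of $\Delta T$ and $\partial_tT$. As they point out, these estimates hold just as well for $\bv=0$. The enhancement seen in their computations, and its dependence on the parameters, is left as an open problem.

Enhanced dissipation is well understood for many flows chosen independently of $T$ (cf.~\cite{CKRZ,FI,IXZ,BBPS}). Much less is known for laws such as \eqref{law}, which is the steepest descent of the mix-norm $(T,KT)$. This strategy goes back to Lin, Thiffeault and Doering \cite{LTD}. They observed that it stalls at degenerate states such as eigenfunctions, and proposed to restart it by means of a second variation. The strategy has since been studied numerically with diffusion \cite{MD}, in a shell model \cite{GWSD}, and formally as a gradient flow \cite{EIB}. An instantaneous feedback for mixing by Stokes flows is analyzed in \cite{HRZ}, and the regularizing effect of a buoyancy-driven active flow in \cite{HKY}. We know of no earlier theorem that guarantees enhancement by a steepest descent law for all initial data of the full equation.

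Our first result, Theorem \ref{thm:decay}, removes the smallness condition and the boundedness of $T_0$ from the theorem of \cite{HLW}, and identifies the decay rate as $\kappa\lambda_1$. It also shows that this rate is attained for generic data. Any general advantage of \eqref{law} must therefore lie in the factor in front of the exponential.

Our main result, Theorem \ref{thm:main}, concerns that factor. Since $F$ vanishes on eigenfunctions, no enhancement can hold for all data unless the law is perturbed. We therefore consider
\begin{align}
\bv(t)=\frac{\tau}{\gamma}F(T(t))+\sigma\kappa\,\bw(\kappa t),\qquad 0\le\sigma\le1,\label{lawnoise}
\end{align}
where $\bw$ is a random field with $\|\bw\|_V\le1$, measured in diffusive units. Suppose that $\Omega$ is $C^{1,1}$ or a box, that $\bw$ satisfies the nondegeneracy condition (N) of Section \ref{sec:main}, and that $\sigma>0$. Then
\begin{align}
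\mathbb{E}\|T(t)\|_{L^2}^2\le C\,\frac{\kappa\gamma}{\tau}\Big(\log\frac e\sigma+\frac1{\kappa t}\Big)^{71}e^{-2\kappa\lambda_1t}\qquad\text{for all }t>0\text{ and }T_0\in L^2,\label{intro}
\end{align}
where $C$ depends only on $\Omega$, $\kappa\tau$ and the constants in (N). The right side does not contain $T_0$, and it tends to zero with $\gamma$. Neither the feedback nor the disturbance achieves this alone. The order in $\gamma$ is optimal, and some power of each term in the parentheses is needed. We have not tried to optimize the exponent $71$.

The proof shows that the quadratic form introduced in \cite{LTD} has an unstable direction at every nonzero $H^1$ state, with a quantitative bound. It follows that two solutions whose disturbances differ along this direction cannot both cool slowly, unless the difference is exponentially small. The idea of comparing two trajectories to show that the set of bad perturbations is thin is due to Jin et al.\ \cite{Jin}, who used it for gradient descent near saddle points in finite dimensions. Here the equation loses a derivative and the linearization is not symmetric. We handle the first difficulty by working with the relative displacement of the two flows, and the second by showing that the linearization is almost symmetric when cooling is slow.

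Section \ref{sec:exist} contains the existence theory. Section \ref{sec:decay} treats the undisturbed system and Section \ref{sec:main} the disturbed one. The examples in Section \ref{sec:ex} exhibit an admissible disturbance and test the sharpness of the estimates. Two technical lemmas are proved in the Appendix.

Constants $C,c>0$ may change from line to line. They depend only on $\Omega$, on $\kappa\tau$ and, where (N) is assumed, on the constants in (N).

\section{Existence and A Priori Estimates}\label{sec:exist}

The substitution $T(t)=(\kappa\gamma/\tau)^{1/2}\widetilde T(\kappa t)$, $\bv(t)=\kappa\widetilde\bv(\kappa t)$ turns \eqref{state} and \eqref{lawnoise}, after dropping tildes, into
\begin{align}
\partial_tT=\Delta T-\bv\cdot\nabla T,\qquad \bv=F(T)+\bb,\label{sys}
\end{align}
with $\bb=\sigma\bw$ and the same operator $K$. The squared $L^2$ norm of the new initial datum is
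\[
\mathcal G=\frac{\tau}{\kappa\gamma}\|T_0\|_{L^2}^2 .
\]
Theorems \ref{thm:decay} and \ref{thm:main} and Corollary \ref{cor:rapid} are stated in the original variables. All lemmas and computations refer to \eqref{sys}.

We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. The spaces $L^2_*$ and $H^1_*$ consist of functions of mean zero. With the Neumann Laplacian we set $|\phi|_k=\|(-\Delta)^{k/2}\phi\|$, so that $|\phi|_1=\|\nabla\phi\|$ and $|\phi|_2=\|\Delta\phi\|$. For $\phi\in H^1_*$ and $\xi\in V$ we have
\begin{align}
\|\phi\|_6\le C\|\nabla\phi\|,\qquad\|\phi\|_3^2\le C\|\phi\|\|\nabla\phi\|,\qquad\|\xi\|_6\le C\|\xi\|_V.\label{sob}
\end{align}
The operator $K$ is symmetric and bounded from $(H^1)'$ to $H^1$. Define a symmetric bilinear map $B$ with values in $V$ by
\begin{align}
2\langle B(\phi,\psi),\xi\rangle_V=-(\phi,\xi\cdot\nabla K\psi)-(\psi,\xi\cdot\nabla K\phi),\qquad\xi\in V.\label{B}
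\end{align}
Then $F(T)=B(T,T)$ and $\langle F(T),\xi\rangle_V=(KT,\xi\cdot\nabla T)$.

Some statements require the elliptic estimate
\begin{align}
\|K\phi\|_{W^{2,p}}\le C\|\phi\|_p,\qquad 2\le p\le6.\tag{R}
\end{align}
It holds if $\Gamma$ is of class $C^{1,1}$ \cite[Section 2.4]{Gr}. By even reflection it also holds on rectangular boxes, including the square used in the computations of \cite{HLW}.

\begin{lemma}\label{lem:ineq}
Let $\phi,\psi,\rho\in H^1_*$ and $\xi\in V$. Whenever the right sides are finite,
\begin{align}
\|B(\phi,\psi)\|_V&\le C\big(\|\phi\|_3\|\psi\|+\|\phi\|\|\psi\|_3\big),\label{B1}\\
|(\phi B(\psi,\rho),\nabla\rho)|&\le\tfrac18\|\nabla\rho\|^2+C\big(\|\phi\|_3^2\|\psi\|_3^2+\|\phi\|_3^4\|\psi\|^4\big)\|\rho\|^2,\label{B2}\\
\|\xi\cdot\nabla\phi\|^2&\le C\|\xi\|_V^2|\phi|_1|\phi|_2.\label{prod1}
\end{align}
If {\rm(R)} holds, then $B$ extends to $L^2\times L^{3/2}$, and
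\begin{align}
\|B(\phi,\psi)\|_V&\le C\|\phi\|\|\psi\|_{3/2},\label{B3}\\
\|\nabla(\xi\cdot\nabla\phi)\|&\le C\|\xi\|_V|\phi|_2^{1/4}|\phi|_3^{3/4}.\label{prod2}
\end{align}
\end{lemma}

The proof is in the Appendix. By a solution of \eqref{sys} we mean a weak solution with $T\in L^2(0,t_f;H^1_*)$ and $\partial_tT\in L^2(0,t_f;(H^1)')$ for every $t_f>0$. Such a function lies in $C([0,t_f];L^2)\cap L^4(0,t_f;L^3)$. By \eqref{B1}, $F(T)\in L^4(0,t_f;V)$, so the flux $\bv T$ is square integrable when $\bb$ is bounded in $V$.

\begin{thm}\label{thm:wp}
For $T_0\in L^2_*$ and $\bb\in L^\infty(0,\infty;V)$, system \eqref{sys} has a unique solution. It satisfies
\begin{align}
&\frac{d}{dt}\|T\|^2+2\|\nabla T\|^2=0,\label{en0}\\
&\frac{d}{dt}(T,KT)+2(\nabla T,\nabla KT)+\|F(T)\|_V^2+\|\bv\|_V^2=\|\bb\|_V^2.\label{en1}
\end{align}
The map $\bb\mapsto T$ is continuous from $L^\infty(0,t_f;V)$ to $C([0,t_f];L^2)\cap L^2(0,t_f;H^1)$.
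\end{thm}

\begin{proof}
Use Galerkin approximations $T^n$ in the basis of Neumann eigenfunctions, with velocity $\bv^n=F(T^n)+\bb$. They satisfy \eqref{en0}, so they are bounded in $L^\infty L^2\cap L^2H^1\subset L^4L^3$ on $[0,t_f]$. By \eqref{B1}, $\bv^n$ is bounded in $L^4V$, and hence $\partial_tT^n$ is bounded in $L^2(H^1)'$. The Aubin--Lions lemma gives a subsequence converging in $L^2L^3$. Along it $F(T^n)$ converges in $L^1V$ by \eqref{B1}, and therefore in $L^2V$. Thus $\bv^nT^n$ converges in $L^1L^2$ and the limit is a solution.

Testing with $T$ gives \eqref{en0}. Testing with $KT$ gives \eqref{en1}, because $2\langle F(T),\bv\rangle_V=\|F(T)\|_V^2+\|\bv\|_V^2-\|\bb\|_V^2$.

The difference $\rho=T_1-T_2$ of two solutions with disturbances $\bb_1,\bb_2$ satisfies
\[
\frac12\frac d{dt}\|\rho\|^2+\|\nabla\rho\|^2=\big(T_2B(T_1+T_2,\rho),\nabla\rho\big)+\big(T_2(\bb_1-\bb_2),\nabla\rho\big).
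\]
We apply \eqref{B2} to the first term on the right, and the resulting coefficient of $\|\rho\|^2$ is integrable in time. The second term is at most $\frac18\|\nabla\rho\|^2+C\|T_2\|_3^2\|\bb_1-\bb_2\|_V^2$. Gr\"onwall's inequality yields uniqueness and continuity.
\end{proof}

Testing with $-\Delta T$ and $\Delta^2T$, and using \eqref{prod1}, \eqref{prod2} and Young's inequality, we also obtain
\begin{align}
\frac d{dt}|T|_1^2+|T|_2^2&\le C\|\bv\|_V^4|T|_1^2,\label{H1}\\
\frac d{dt}|T|_2^2+|T|_3^2&\le C\|\bv\|_V^8|T|_2^2\qquad\text{if (R) holds}.\label{H2}
\end{align}
These inequalities are used for the Galerkin approximations, either of \eqref{sys} or of the linear equation with $\bv$ given. The resulting bounds pass to the limit by lower semicontinuity. When $|T(t)|_2<\infty$, the symbol $\partial_tT(t)$ stands for the right side of the equation.

\section{Asymptotic Behavior of the Closed-Loop System}\label{sec:decay}

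We first take $\sigma=0$, which is the system studied in \cite{HLW}.

\begin{thm}\label{thm:decay}
Let $\kappa,\tau,\gamma>0$ be arbitrary, let $T_0\in L^2_*$, and let $T$ solve \eqref{state}--\eqref{law}.

{\rm(i)} There is a constant $M$, depending only on $\Omega$, $\kappa\tau$ and $\mathcal G$, such that for integers $0\le j\le k\le2$ and all $t>0$,
\begin{align}
|T(t)|_k\le M\big(1+(\kappa t)^{-(k-j)/2}\big)e^{-\kappa\lambda_1t}|T_0|_j,\qquad\|\partial_tT(t)\|\le M\kappa|T(t)|_2.\label{decay}
\end{align}
Moreover, $\kappa\int_0^\infty|T|_{k+1}^2\,dt\le M|T_0|_k^2$ for $k=0,1$, and also for $k=2$ if {\rm(R)} holds.

{\rm(ii)} For all $T_0$ in an open dense subset of $L^2_*$ we have $\liminf_{t\to\infty}e^{\kappa\lambda_1t}\|T(t)\|>0$.
\end{thm}

\begin{proof}
(i) We let $M$ change from line to line. By \eqref{en0}, \eqref{sob} and \eqref{B1},
\[
\|T(t)\|\le e^{-\lambda_1t}\|T_0\|,\qquad\int_0^\infty\|T\|_3^4\,dt\le C\mathcal G^2,\qquad\int_0^\infty\|\bv\|_V^4\,dt\le C\mathcal G^4.
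\]
Together with \eqref{en0} and \eqref{H1}, this gives
\begin{align}
|T(t)|_k^2+\int_s^t|T|_{k+1}^2\le M|T(s)|_k^2,\qquad s\le t,\quad k=0,1.\label{quasi}
\end{align}
For the Galerkin approximations, $\rho=\partial_tT$ satisfies
\begin{align}
\frac12\frac d{dt}\|\rho\|^2+\|\nabla\rho\|^2=2\big(TB(T,\rho),\nabla\rho\big)\le\frac14\|\nabla\rho\|^2+C(1+\|T\|^4)\|T\|_3^4\|\rho\|^2,\label{lin}
\end{align}
so $\|\partial_tT(t)\|\le M\|\partial_tT(s)\|$ for $s\le t$. By \eqref{B1} and \eqref{prod1},
\[
\|\bv\cdot\nabla T\|\le C\|T\|^{3/2}|T|_1|T|_2^{1/2}.
\]
Since $|T|_1^2\le\|T\||T|_2$, the equation gives $\|\partial_tT\|\le M|T|_2$. It also gives $|T|_2\le2\|\partial_tT\|+C\|T\|^3|T|_1^2$. Combining these bounds with \eqref{quasi}, we find
\[
|T(t)|_2\le M\big(\|\partial_tT(s)\|+|T(s)|_1^2\big)\le M|T(s)|_2.
\]
Consequently, for $k=0,1$,
\[
(t-s)|T(t)|_{k+1}^2\le M\int_s^t|T|_{k+1}^2\le M|T(s)|_k^2 .
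\]
For $t\le1$ these estimates, started at time $0$, prove \eqref{decay}. For $t\ge1$ we start them at time $t-1$ and use the decay of $\|T\|$. Finally, under (R) we have $\|\bv\|_V\le C\mathcal G$ by \eqref{B3}, and the integral bound for $k=2$ follows from \eqref{H2} and \eqref{quasi}.

(ii) Let $\mathcal Y$ be the space of $f$ with $e^{\lambda_1t/2}f\in L^2(0,\infty;(H^1_*)')$. Let $\mathcal X$ be the space of $T$ with $e^{\lambda_1t/2}T\in L^2(0,\infty;H^1_*)$ and $\partial_tT\in\mathcal Y$. For $T\in\mathcal X$ we have $e^{\lambda_1t/2}T\in L^\infty L^2\cap L^4L^3$. By \eqref{B1}, $\mathcal N(T)=\nabla\cdot(TF(T))$ is therefore a bounded cubic map from $\mathcal X$ to $e^{-\lambda_1t}\mathcal Y$. Every solution belongs to $\mathcal X$ by \eqref{en0}.

Consider the polynomial map $T\mapsto(\partial_tT-\Delta T+\mathcal N(T),T(0))$ from $\mathcal X$ to $\mathcal Y\times L^2_*$. Its derivative at any point is an isomorphism. Indeed, the linearized equation with source $f$ obeys \eqref{lin} with the extra term $\langle f,\rho\rangle$. Multiplying by $e^{\lambda_1t}$ and using Poincar\'e's inequality leaves $\frac14e^{\lambda_1t}\|\nabla\rho\|^2$ on the left, so Galerkin's method gives a unique solution in $\mathcal X$. By the analytic inverse function theorem and uniqueness, $T_0\mapsto T$ is real analytic from $L^2_*$ to $\mathcal X$.

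Let $\phi_1$ be a normalized eigenfunction for $\lambda_1$. Then
\[
\ell(T_0):=\lim_{t\to\infty}e^{\lambda_1t}(T(t),\phi_1)=(T_0,\phi_1)-\int_0^\infty e^{\lambda_1t}\langle\mathcal N(T),\phi_1\rangle\,dt
\]
is real analytic on $L^2_*$, and $\ell(T_0)=(T_0,\phi_1)+O(\|T_0\|^3)$ near zero. Hence $\ell$ is not identically zero, and $\{\ell\ne0\}$ is open and dense.
\end{proof}

\begin{remark}
The estimates of \cite{HLW} for $\nabla T$ and $\Delta T$ have prefactor one. Example 3 shows that a larger prefactor is unavoidable once the smallness condition is dropped.
\end{remark}

\section{Enhancement by Feedback under a Small Disturbance}\label{sec:main}

Throughout this section we assume (R) and the following condition on the disturbance.

\medskip
\noindent{\bf(N)} The field $\bw$ is a random element of $C([0,\infty);V)$ with $\|\bw(t)\|_V\le1$ for all $t$. There are $m\in\mathbb N$ and $C_0>0$ such that
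\[
\big|\Prob(\bw+h\in\mathcal S)-\Prob(\bw\in\mathcal S)\big|\le C_0\|h\|_{C^m}
\]
for every Borel set $\mathcal S\subset C([0,1];V)$ and every divergence-free $h\in C_c^\infty((0,1)\times\Omega)^d$. Here $\bw$ is restricted to $[0,1]$.
\medskip

A random Fourier series with polynomially decaying coefficients satisfies (N); see Example 1. No Markov property is assumed, and the disturbance may be switched off after the first diffusive time unit.

\begin{thm}\label{thm:main}
Assume {\rm(R)} and {\rm(N)}. Let $\kappa,\tau,\gamma>0$ and $0<\sigma\le1$, let $T_0\in L^2_*$ be deterministic, and let $T$ solve \eqref{state}, \eqref{bc}, \eqref{lawnoise}. There is a random variable $Z\ge0$ with $\Prob(Z>z)\le e^{-z}$ for all $z\ge0$ such that, with
\[
\Lambda(t)=\log\frac e\sigma+Z+\frac1{\kappa t},
\]
we have for all $t>0$
\begin{align}
\|T(t)\|^2&\le C\,\frac{\kappa\gamma}\tau\,\Lambda(t)^{71}e^{-2\kappa\lambda_1t},\label{main1}\\
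\|\nabla T(t)\|^2+\|\Delta T(t)\|^2+\kappa^{-2}\|\partial_tT(t)\|^2&\le C\,\frac{\kappa\gamma}\tau\,\Lambda(t)^{q}e^{-2\kappa\lambda_1t}.\label{main2}
\end{align}
Here $q$ is an absolute exponent, and $C$ depends only on $\Omega$, $\kappa\tau$, $m$ and $C_0$.
\end{thm}

The variable $Z$ depends on $T_0$ and on the parameters, but its tail bound does not. Taking expectations in \eqref{main1} gives \eqref{intro}. The proof rests on three lemmas.

\subsection{Unstable Directions}

Fix $\theta\in H^1_*$ and put $\eta=K\theta$. By (R) and \eqref{sob},
\begin{align}
\|\eta\|_{H^2}\le C\|\theta\|,\qquad\|\nabla\eta\|_\infty+\|D^2\eta\|_3\le C\|\nabla\theta\|.\label{eta}
\end{align}
Integration by parts in \eqref{B} shows that, for $\rho\in L^{3/2}$ and $\xi\in V$,
\begin{align}
2\langle B(\theta,\rho),\xi\rangle_V=(\rho,\Psi_\xi),\qquad\Psi_\xi=K(\xi\cdot\nabla\theta)-\xi\cdot\nabla\eta,\qquad\|\Psi_\xi\|_{H^1}\le C\|\nabla\theta\|\|\xi\|_V.\label{Psi}
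\end{align}
The last bound follows from \eqref{eta} and from $\|\xi\cdot\nabla\theta\|_{(H^1)'}\le\|\xi\theta\|$.

A small displacement $\xi$ changes $\theta$ by $-\xi\cdot\nabla\theta$ to first order. The feedback responds with the velocity $L_\theta\xi:=-2B(\theta,\xi\cdot\nabla\theta)$. By \eqref{Psi},
\begin{align}
\langle L_\theta\xi,\tilde\xi\rangle_V=(\xi\cdot\nabla\theta,\tilde\xi\cdot\nabla\eta)-\big(\xi\cdot\nabla\theta,K(\tilde\xi\cdot\nabla\theta)\big).\label{L}
\end{align}
For $\tilde\xi=\xi$ this is, up to sign and the choice of mix-norm, the form in \cite[(4.6)]{LTD}.

Let $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta\}$. Choose cutoffs $\chi_\delta\in C_c^\infty(\Omega)$ with $0\le\chi_\delta\le1$ and $|D^l\chi_\delta|\le C_l\delta^{-l}$, equal to $0$ on $\Omega_{\delta/2}$ and to $1$ near $\Omega\setminus\Omega_\delta$. The trace and Hardy inequalities on Lipschitz domains give
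\begin{align}
\|\phi\|_{L^2(\Omega_\delta)}\le C\delta^{1/2}\|\phi\|_{H^1},\qquad\|\psi\|_{L^{3/2}(\Omega_\delta)}\le C\delta\|\nabla\psi\|_{3/2}\quad(\psi\in W^{1,3/2}_0).\label{layer}
\end{align}
For $\psi\in C_c^\infty(\Omega)$, the field $X_{ij}\psi=\partial_j\psi\,e_i-\partial_i\psi\,e_j$ belongs to $V$, and
\begin{align}
(X_{ij}\psi\cdot\nabla\theta,\phi)=\int_\Omega\psi\,(\partial_j\theta\,\partial_i\phi-\partial_i\theta\,\partial_j\phi)\,dx,\qquad\phi\in H^1.\label{jac}
\end{align}

\begin{lemma}\label{lem:unstable}
There is $c_1>0$ with the following property. For all sufficiently large $R$ there are divergence-free fields $\xi_1,\dots,\xi_{2d}\in C_c^\infty(\Omega)^d$, with $\|\xi_k\|_V=1$ and $\|\xi_k\|_{C^m}\le CR^m$, such that
\[
\max_k\,\langle L_\theta\xi_k,\xi_k\rangle_V\ge c_1R^{-2}
\]
for every $\theta\in H^1_*$ with $\frac12\le\|\theta\|\le1$ and $\|\nabla\theta\|^2\le R$.
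\end{lemma}

\begin{proof}
We use oscillating fields whose tensor squares add up to the identity, a device familiar from scaling limits of transport noise \cite{Ga}. For $1\le i\le d$, $j\equiv i+1\pmod d$ and $\alpha\in\{0,\pi/2\}$, put $\psi=\delta\chi_\delta\sin(x_j/\delta+\alpha)$. Call the resulting fields $X_{ij}\psi$ by the names $X_1,\dots,X_{2d}$. They satisfy $\|X_k\|_{C^l}\le C_l\delta^{-l}$. Outside $\Omega_\delta$ they equal $\cos(x_j/\delta+\alpha)e_i$, so $\sum_kX_k\otimes X_k=I$ there. For small $\delta$ we also have $1\le\|X_k\|_V\le C/\delta$.

By \eqref{eta} and \eqref{layer},
\[
\sum_k(X_k\cdot\nabla\theta,X_k\cdot\nabla\eta)\ge(\nabla\theta,\nabla\eta)-C\|\nabla\theta\|\|\nabla\eta\|_{L^2(\Omega_\delta)}\ge\frac{\lambda_1}{4(1+\kappa\tau\lambda_1)}-C(R\delta)^{1/2},
\]
where $(\nabla\theta,\nabla\eta)$ was bounded below by expanding in eigenfunctions. Since $|\psi|\le\delta$, identity \eqref{jac} gives $\|X_k\cdot\nabla\theta\|_{(H^1)'}\le C\delta R^{1/2}$. The second term in \eqref{L} therefore contributes at most $CR\delta^2$.

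Take $\delta=c_0/R$ with $c_0$ small. Then $\sum_k\langle L_\theta X_k,X_k\rangle_V\ge c$, and the fields $\xi_k=X_k/\|X_k\|_V$ have the required properties.
\end{proof}

The next lemma, proved in the Appendix, says that $L_\theta$ is almost symmetric when the feedback velocity is small. The norms are operator norms on $V$.

\begin{lemma}\label{lem:sym}
Let $R$ be large, and let $\theta\in H^1_*$ satisfy $\|\theta\|\le1$, $\|\nabla\theta\|^2\le R$ and $\|F(\theta)\|_V\le2R^{-35}$. Then $\|L_\theta\|\le CR^{1/2}$ and $\|L_\theta-L_\theta^*\|\le CR^{-7}$.
\end{lemma}

\subsection{Separation of Slowly Cooling Trajectories}

Fix $T_0$, a large $R$, and an interval $I=[t_0,t_0+R^{-68}]\subset[0,1]$. Put $G=R^{71}$. We say that $I$ is \emph{slow} for $\bb$ if the solution of \eqref{sys} satisfies
\begin{align}
\frac G4\le\|T\|^2\le G\ \text{ on }I,\qquad\int_I\big(\|\nabla T\|^2+\|\bv\|_V^2\big)\,dt\le GR\,|I|.\label{slow}
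\end{align}
Let $\Theta_k$ be the set of $\theta\in H^1_*$ with
\[
\tfrac12\le\|\theta\|\le1,\qquad\|\nabla\theta\|^2\le R,\qquad\|F(\theta)\|_V\le2R^{-35},\qquad\langle L_\theta\xi_k,\xi_k\rangle_V\ge c_1R^{-2}.
\]
Let $\mathcal S_k$ be the set of $\bb$ in the closed unit ball of $C([0,1];V)$ such that $I$ is slow for $\bb$ and $G^{-1/2}T(t)\in\Theta_k$ for some $t\in I$.

The set $\Theta_k$ is closed in $L^2$, by \eqref{B3}, \eqref{L} and weak compactness in $H^1$. By Theorem \ref{thm:wp} and \eqref{B3}, slowness is a closed condition on $\bb$, and $\mathcal S_k$ is closed.

If $I$ is slow for some $\bb$ in the unit ball, then $\|\nabla T\|^2+\|\bv\|_V^2\le GR$ at some time in $I$. At that time $\theta=G^{-1/2}T$ has $\|F(\theta)\|_V=G^{-1}\|\bv-\bb\|_V\le2R^{-35}$. Lemma \ref{lem:unstable} then shows that $\bb\in\mathcal S_k$ for some $k$.

Fix $\varphi_0\in C_c^\infty(0,1)$ with $\varphi_0\ge0$ and $\int\varphi_0=1$, and set
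\[
\varphi(s)=R^4\varphi_0(R^4s),\qquad h_k(t,x)=G\,\varphi\big(G(t-t_0)\big)\,\xi_k(x).
\]

\begin{lemma}\label{lem:sep}
There is $R_0\ge1$, independent of $T_0$ and $I$, such that the following holds for $R\ge R_0$. If $\bb_1,\bb_2\in\mathcal S_k$ and $\bb_1-\bb_2=zh_k$ with $z\in\mathbb R$, then $|z|\le e^{-c_1R/2}$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. The two solutions $T_1,T_2$ coincide up to time $t_0$. Set
\[
s=G(t-t_0)\in[0,S],\qquad S=R^3,\qquad\nu=R^{-71},\qquad\theta_i=G^{-1/2}T_i,\qquad\bu_i=G^{-1}\bv_i.
\]
Then $\partial_s\theta_i+\bu_i\cdot\nabla\theta_i=\nu\Delta\theta_i$ and $\bu_i=F(\theta_i)+\nu\bb_i$. Condition \eqref{slow} gives
\begin{align}
\int_0^S\|\nabla\theta_i\|^2\,ds\le R^4,\qquad\int_0^S\|\bu_i\|_V^2\,ds\le R^{-67},\qquad\int_0^S\|\bu_i\|_V\,ds\le R^{-32}.\label{slow2}
\end{align}
Choose $s_*\in[0,S]$ with $\theta:=\theta_1(s_*)\in\Theta_k$.

\emph{Step 1: both solutions stay near $\theta$.} We have
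\[
\frac12\frac d{ds}\|\theta_i-\theta\|^2=-\nu\big(\nabla\theta_i,\nabla(\theta_i-\theta)\big)-(\theta_i\bu_i,\nabla\theta).
\]
The last term is at most $CR^{1/2}\|\bu_i\|_V\|\nabla\theta_i\|$ in absolute value. By \eqref{slow2}, the total variation of $\|\theta_i-\theta\|^2$ on $[0,S]$ is at most $CR^{-31}$. Since $\theta_1(s_*)=\theta$ and $\theta_1(0)=\theta_2(0)$,
\begin{align}
\|\theta_i(s)-\theta\|\le CR^{-31/2},\qquad 0\le s\le S,\quad i=1,2.\label{near}
\end{align}

\emph{Step 2: the difference is almost a displacement.} Define
\[
\rho=\theta_1-\theta_2,\qquad\zeta(s)=\int_0^s(\bu_1-\bu_2),\qquad r=\rho+\zeta\cdot\nabla\theta,\qquad N(s)=S^{1/2}\|\dot\zeta\|_{L^2(0,s;V)}.
\]
Then $N$ is nondecreasing, $\|\zeta(s)\|_V\le\int_0^s\|\dot\zeta\|_V\le N(s)$, and
\[
\partial_s\rho+\bu_1\cdot\nabla\rho-\nu\Delta\rho=-\dot\zeta\cdot\nabla\theta_2,\qquad\rho(0)=0.
\]
Test this equation with the derivative of the convex function $(\rho^2+\epsilon)^{3/4}$ and let $\epsilon\to0$. The transport term vanishes and the diffusion term has the favorable sign, so
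\[
\|\rho(s)\|_{3/2}\le\int_0^s\|\dot\zeta\|_6\|\nabla\theta_2\|.
\]
With \eqref{slow2} and $\|\nabla\theta\|\le R^{1/2}$ we obtain
\begin{align}
\|\rho(s)\|_{3/2}+\|r(s)\|_{3/2}\le CR^{1/2}N(s).\label{rho}
\end{align}

If $\phi$ is a finite combination of Neumann eigenfunctions, then
\[
(r(s),\phi)=\int_0^s\Big[\big(\rho\,\bu_1+(\theta_2-\theta)\dot\zeta,\nabla\phi\big)+\nu(\rho,\Delta\phi)\Big].
\]
By H\"older's inequality and \eqref{slow2}--\eqref{rho},
\begin{align}
|(r(s),\phi)|\le CN(s)\big(R^{-63/2}\|\nabla\phi\|_6+R^{-31/2}\|\nabla\phi\|_3+R^{-135/2}\|\Delta\phi\|_3\big).\label{weak}
\end{align}
Given $\Psi\in H^1$, let $\phi$ be its projection onto the eigenfunctions with eigenvalue at most $R^{32}$, constants included. From \eqref{sob} and (R),
\[
R^{8}\|\Psi-\phi\|_3+R^{-16}\|\nabla\phi\|_6+R^{-8}\|\nabla\phi\|_3+R^{-24}\|\Delta\phi\|_3\le C\|\nabla\Psi\|.
\]
Using \eqref{rho} for $\Psi-\phi$ and \eqref{weak} for $\phi$, we get $|(r,\Psi)|\le CR^{-15/2}N\|\nabla\Psi\|$. In view of \eqref{Psi},
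\begin{align}
\|B(\theta,r(s))\|_V\le CR^{-7}N(s).\label{rem}
\end{align}

\emph{Step 3: an equation for the displacement.} Let $L=\frac12(L_\theta+L_\theta^*)$. Since $F(\theta_1)-F(\theta_2)=B(\theta_1+\theta_2,\rho)$ and $\nu(\bb_1-\bb_2)=z\varphi\xi_k$, we have
\begin{align}
\dot\zeta=L\zeta+z\varphi\xi_k+f,\qquad f=\tfrac12(L_\theta-L_\theta^*)\zeta+2B(\theta,r)+B(\theta_1+\theta_2-2\theta,\rho).\label{ode}
\end{align}
Lemma \ref{lem:sym}, \eqref{rem}, \eqref{B3}, \eqref{near} and \eqref{rho} give $\|f(s)\|_V\le CR^{-7}N(s)$. Put
\[
y(s)=\zeta(s)+z\xi_k\int_s^\infty\varphi,\qquad Y(s)=\max_{[0,s]}\|y\|_V.
\]
Then $y(0)=z\xi_k$, so $|z|\le Y$ and $\|\zeta\|_V\le2Y$. Take the $L^2(0,s;V)$ norm in \eqref{ode}. Since $\|L\|\le CR^{1/2}$ and $\|\varphi\|_{L^2}\le CR^2$, we find $N\le CR^{7/2}Y+CR^{-4}N$. Hence $N\le CR^{7/2}Y$ for large $R$, and
\[
\dot y=Ly+g,\qquad g=f-z\Big(\int_s^\infty\varphi\Big)L\xi_k,\qquad\|g(s)\|_V\le\beta(s)Y(s),
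\]
where $\beta=CR^{-7/2}+CR^{1/2}\mathbf 1_{[0,R^{-4}]}$. Note that
\begin{align}
\int_0^S\beta\,ds\le CR^{-1/2},\qquad\int_0^S\beta^2\,ds\le CR^{-3}.\label{beta}
\end{align}

\emph{Step 4: exponential growth.} We follow the Rayleigh quotient of $y$, as in the logarithmic convexity method \cite{AN}. Consider the maximal interval, starting at $s=0$, on which $\|y\|_V>Y/2$. On it, $\mu=\langle Ly,y\rangle_V/\|y\|_V^2$ satisfies
\[
\dot\mu=\frac{2\|(L-\mu)y\|_V^2+2\langle(L-\mu)y,g\rangle_V}{\|y\|_V^2}\ge-\frac{\|g\|_V^2}{2\|y\|_V^2}\ge-2\beta^2.
\]
Since $\mu(0)\ge c_1R^{-2}$, \eqref{beta} gives $\mu\ge\frac12c_1R^{-2}$ for large $R$. Moreover $\frac d{ds}\log\|y\|_V\ge\mu-2\beta$. For $s'\le s$ in this interval and $R$ large, it follows that
\[
\|y(s)\|_V\ge\tfrac34\,e^{c_1(s-s')/(2R^2)}\|y(s')\|_V.
\]
In particular $\|y\|_V\ge\frac34Y$, so by continuity the interval is all of $[0,S]$. Finally $y(S)=\zeta(S)$, and \eqref{slow2} yields
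\[
\tfrac34e^{c_1R/2}|z|\le\|\zeta(S)\|_V\le2R^{-32}\le\tfrac34.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Estimate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: slow intervals are improbable.} Fix $R\ge R_0$, $I$ and $k$. Put $p=\Prob(\sigma\bw\in\mathcal S_k)$ and $z_0=2e^{-c_1R/2}$. By Lemma \ref{lem:sep}, the sets $\mathcal S_k-jz_0h_k$, $j=0,1,\dots$, are pairwise disjoint. By (N), the $j$-th set contains $\sigma\bw$ with probability at least $p-j\epsilon$, where
\[
\epsilon=C_0\sigma^{-1}z_0\|h_k\|_{C^m}\le C\sigma^{-1}R^{m'}e^{-c_1R/2}
\]
and $m'$ depends only on $m$. Summing over $j<J$ gives $p\le J^{-1}+J\epsilon$. We take $J=\lceil e^{c_1R/4}\rceil$ and sum over $k$ to obtain
\begin{align}
\Prob(I\text{ is slow})\le C\sigma^{-1}R^{m'}e^{-c_1R/4}.\label{pslow}
\end{align}

For $n\ge0$ let $R_n=4^{n/71}R_0$ and $G_n=R_n^{71}$. The \emph{intervals of level $n$} are the intervals $[jR_n^{-68},(j+1)R_n^{-68}]$, $j=0,1,\dots$, contained in $[0,1]$. Their slowness is defined with $R=R_n$. Let $n_*$ be the least $n\geq0$ such that no interval of level $n$ or higher is slow. It is finite, because $G_n/4>\mathcal G$ for large $n$.

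There are at most $R_n^{68}$ intervals of level $n$, so \eqref{pslow} gives $\Prob(n_*>n)\le C\sigma^{-1}e^{-c_1R_n/8}$. Since $R_{n+1}\le2R_n$, there is $C_1\ge1$ with
\[
\Prob(R_{n_*}>x)\le C_1\sigma^{-1}e^{-c_1x/16}\qquad\text{for all }x\ge0.
\]
The variable $Z=\big(c_1R_{n_*}/16-\log(C_1/\sigma)\big)_+$ has the asserted tail, and
\begin{align}
R_{n_*}\le C\Big(\log\frac e\sigma+Z\Big).\label{Rstar}
\end{align}

\emph{Step 2: high levels are crossed quickly.} Since $\|T\|$ is continuous and nonincreasing, the set
\[
J_n=\{t\in[0,1]:G_n/4\le\|T(t)\|^2\le G_n\}
\]
is an interval, possibly empty. We have $0\le(T,KT)\le\|T\|^2$ and $(\nabla T,\nabla KT)\ge0$. Hence \eqref{en0} and \eqref{en1} give
\[
\int_{J_n}\big(\|\nabla T\|^2+\|\bv\|_V^2\big)\,dt\le\tfrac32G_n+1\le3G_n.
\]
If $n\ge n_*$, every interval of level $n$ inside $J_n$ violates the integral condition in \eqref{slow}. These intervals therefore have total length at most $3/R_n$, and
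\[
|J_n|\le3R_n^{-1}+2R_n^{-68}\le5R_n^{-1},\qquad\sum_{l>n}|J_l|\le C_2R_n^{-1}.
\]
Given $t\in(0,1]$, let $n\ge n_*$ be least with $R_n>C_2/t$. If $\|T(t)\|^2>G_n$, then $[0,t]\subset\bigcup_{l>n}J_l$, which is impossible because this union has measure less than $t$. Thus
\[
\|T(t)\|^2\le R_n^{71}\le\max\{R_{n_*},2C_2/t\}^{71}.
\]
With \eqref{Rstar} this proves \eqref{main1} for $t\le1$. For $t>1$ we use $\|T(t)\|\le e^{-\lambda_1(t-1)}\|T(1)\|$.

\emph{Step 3: derivatives.} By \eqref{B3} and \eqref{main1}, $\|\bv\|_V\le U:=C\Lambda(t)^{71}$ on $[t/2,t]$, where we take $C\ge1$. Put $\delta=\frac12U^{-8}\le\min\{t/2,1\}$. On $[t-\delta,t]$ the Gr\"onwall factors in \eqref{H1} and \eqref{H2} are bounded by a constant. Averaging in time as in the proof of Theorem \ref{thm:decay}, we get
\[
|T(t)|_2^2\le C\delta^{-1}|T(t-\delta/2)|_1^2\le C\delta^{-2}\|T(t-\delta)\|^2.
\]
Also $|T|_1\le C|T|_2$, and $\|\partial_tT(t)\|\le CU|T(t)|_2$ by \eqref{prod1}. Now \eqref{main2} follows from \eqref{main1}, with $q=19\cdot71$.
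\end{proof}

Theorem \ref{thm:decay}(ii) limits the rate of the undisturbed law with a fixed weight. With a disturbance, and a weight that follows the measured variance, every rate can be reached.

\begin{corollary}\label{cor:rapid}
Assume {\rm(R)} and {\rm(N)}, and let $0<\sigma\le1$. There is $c>0$, independent of $\sigma$, with the following property. Given $\Lambda_0\ge\log(e/\sigma)$, set $t_n=n/(\kappa\Lambda_0)$ and apply on $[t_n,t_{n+1})$ the velocity
\[
\bv(t)=\frac\tau{\gamma_n}F(T(t))+\sigma\kappa\,\bw_n\big(\kappa(t-t_n)\big),\qquad\gamma_n=\frac{c\,\tau}{\kappa\Lambda_0^{71}}\|T(t_n)\|^2,
\]
where the $\bw_n$ are independent copies of $\bw$, and $\bv=0$ if $T(t_n)=0$. Then for every $T_0\in L^2_*$,
\[
\mathbb E\|T(t)\|^2\le e^{1-\kappa\Lambda_0t}\|T_0\|^2,\qquad t\ge0.
\]
\end{corollary}

\begin{proof}
Condition on $\bw_0,\dots,\bw_{n-1}$. By \eqref{intro}, the conditional expectation of $\|T(t_{n+1})\|^2$ is at most $Cc\|T(t_n)\|^2$. Choose $c$ with $Cc\le e^{-1}$, iterate, and use the monotonicity of $\|T\|$ between sampling times.
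\end{proof}

\begin{remark}
Take $\kappa\tau=1$, the choice made in \cite{HLW} when discussing the mix-norm. Keep $\tau/\gamma$ and $\sigma>0$ fixed and let $\kappa\to0$. By \eqref{intro}, the expected variance falls below any given positive level in time $O(\kappa^{-70/71})$, uniformly in $T_0$. Pure diffusion needs a time of order $\kappa^{-1}$ to halve the variance of a first eigenfunction. Suitable prescribed flows are much faster than either \cite{BBPS}, but here the enhancement is produced by the feedback.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

We construct a disturbance satisfying (N). Let $\mathbf a_j$ be the Stokes eigenfunctions, orthonormal in $V$, with eigenvalues $\alpha_j$. Comparison with the Dirichlet Laplacian gives $\alpha_j\ge cj^{2/d}$, so $\sum_j\alpha_j^{-2}<\infty$. With independent variables $U_{jl}$, uniform on $[-1,1]$, set
\[
\bw(t)=c\sum_{j,l\ge1}(l\alpha_j)^{-2}\,U_{jl}\sin(\pi lt)\,\mathbf a_j .
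\]
The series converges uniformly in $V$, and $\|\bw(t)\|_V\le1$ if $c$ is small.

Let $h$ be as in (N), and expand $h=\sum h_{jl}\sin(\pi lt)\mathbf a_j$ on $[0,1]$. Since $\Delta h$ is again divergence free and compactly supported, $\langle-\Delta h,\mathbf a_j\rangle_V=\alpha_j\langle h,\mathbf a_j\rangle_V$. Using this four times, and integrating by parts four times in $t$, we get $|h_{jl}|\le C(l\alpha_j)^{-4}\|h\|_{C^{13}}$.

Translating $U_{jl}$ by $x$ changes its law by at most $|x|/2$ in total variation. Adding $h$ thus changes the law of $\bw|_{[0,1]}$ by at most
\[
C\sum_{j,l}(l\alpha_j)^2|h_{jl}|\le C\|h\|_{C^{13}}.
\]
Hence (N) holds with $m=13$.

\subsection{Example 2}

We show which features of Theorem \ref{thm:main} are necessary. Assume (R) and take $T_0=\mathcal G^{1/2}\phi_1$ in \eqref{sys}. Since $K\phi_1$ is a multiple of $\phi_1$, we have $F(\phi_1)=0$. For $\bb=0$ the solution is therefore $T^0=\mathcal G^{1/2}e^{-\lambda_1t}\phi_1$. As $\mathcal G$ is arbitrary, no bound independent of $T_0$ holds for $\sigma=0$.

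Now let $\|\bb\|_V\le\sigma$ and $\rho=T-T^0$. Then $\partial_t\rho+\bv\cdot\nabla\rho-\Delta\rho=-\bv\cdot\nabla T^0$ and $\bv=B(T+T^0,\rho)+\bb$. By \eqref{prod1} and \eqref{B3},
\[
\frac d{dt}\|\rho\|\le C\mathcal G^{1/2}\|\bv\|_V\le C_3\big(\mathcal G\|\rho\|+\mathcal G^{1/2}\sigma\big).
\]
Thus $\|\rho(t)\|\le C_3\sigma\mathcal G^{1/2}e^{C_3\mathcal Gt}$ for $t\le1$. Given such a $t>0$, choose $\mathcal G=\log(1/\sigma)/(2C_3t)$. For small $\sigma$ we then have $\|T(t)\|\ge\frac12e^{-\lambda_1}\mathcal G^{1/2}$.

In the original variables this says the following. For small $\sigma$ and $0<\kappa t\le1$ there is a datum for which, for every realization of $\bw$,
\[
\|T(t)\|^2\ge c\,\frac{\kappa\gamma}\tau\,\frac{\log(1/\sigma)}{\kappa t}.
\]
The order in $\gamma$ in \eqref{intro} is therefore optimal, and the exponent $71$ cannot be replaced by a number less than one.

If the feedback is removed, so that $\bv=\bb$, the same computation gives $\|\rho(t)\|\le C\sigma\mathcal G^{1/2}$ for $t\le1$. A small disturbance alone thus has only a small effect on this solution.

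\subsection{Example 3}

On the unit square let $\phi=\cos\pi x_1$, $\psi=\cos2\pi x_2$ and $\theta=\phi+\psi$. Then $K\phi=k_1\phi$ and $K\psi=k_2\psi$ with $k_1>k_2$. For $\xi\in V$,
\[
\langle F(\theta),\xi\rangle_V=(k_1-k_2)(\phi,\xi\cdot\nabla\psi),\qquad(\Delta\theta,\xi\cdot\nabla\theta)=3\pi^2(\phi,\xi\cdot\nabla\psi).
\]
Since $\phi\nabla\psi$ is not a gradient, $F(\theta)\ne0$. For $T_0=a\theta$ and $\bb=0$ in \eqref{sys},
\[
\frac12\frac d{dt}\|\nabla T\|^2\Big|_{t=0}=-a^2\|\Delta\theta\|^2+\frac{3\pi^2a^4}{k_1-k_2}\|F(\theta)\|_V^2 .
\]
This is positive for large $a$, which corresponds to small $\gamma$. A strong feedback can therefore increase the gradient at first, and the bound for $\|\nabla T\|$ in Theorem \ref{thm:decay} cannot hold with prefactor one.

\section{Conclusions}

The feedback law of \cite{HLW} stabilizes the temperature for every control weight and every square integrable datum, at a rate that generically equals that of the heat equation. Under (R) and (N), an arbitrarily small random disturbance reveals its real effect: by any fixed positive time, it brings the expected variance down to the order of $\gamma$, whatever the initial temperature. We have not proved that the undisturbed law enhances cooling for generic data as $\gamma\to0$, and this remains open. It would also be of interest to find the best exponents in \eqref{intro}, and to allow disturbances with finitely many modes or with small spatial support.

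\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:ineq}.}
Estimate \eqref{B1} follows from \eqref{B}, H\"older's inequality and $\|\nabla K\phi\|\le C\|\phi\|$. By \eqref{B1} and \eqref{sob}, the left side of \eqref{B2} is at most
\[
C\|\phi\|_3\big(\|\psi\|_3\|\rho\|+\|\psi\|\|\rho\|^{1/2}\|\nabla\rho\|^{1/2}\big)\|\nabla\rho\|,
\]
and Young's inequality gives \eqref{B2}.

On a bounded Lipschitz domain the Neumann heat kernel is at most $Ct^{-d/2}$ for $0<t\le1$ \cite[Section 2.4]{Da}. Since $d\le3$, it follows that $\|e^{t\Delta}\|_{L^p\to L^\infty}\le Ct^{-3/(2p)}$ for such $t$. From $\phi=e^{t\Delta}\phi-\int_0^te^{s\Delta}\Delta\phi\,ds$ we obtain
\[
\|\phi\|_\infty\le Ct^{-1/4}|\phi|_1+Ct^{1/4}|\phi|_2 .
\]
The choice $t=\lambda_1|\phi|_1^2/|\phi|_2^2\le1$ gives $\|\phi\|_\infty^2\le C|\phi|_1|\phi|_2$. For smooth compactly supported $\xi$, testing $-\Delta\phi$ with $|\xi|^2\phi$ yields
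\[
\big\||\xi|\nabla\phi\big\|^2\le\|\xi\|_6^2\|\phi\|_6\|\Delta\phi\|+2\|\phi\|_\infty\|\nabla\xi\|\,\big\||\xi|\nabla\phi\big\|.
\]
Young's inequality and density prove \eqref{prod1}.

Now assume (R). The operator $\nabla K$ maps $L^{6/5}$ to $L^2$ and $L^2$ to $L^6$. By interpolation it maps $L^{3/2}$ to $L^3$. The right side of \eqref{B} is then bounded by
\[
\|\xi\|_6\big(\|\phi\|\|\nabla K\psi\|_3+\|\psi\|_{3/2}\|\nabla K\phi\|_6\big),
\]
which gives \eqref{B3}. Finally,
\[
\|\nabla(\xi\cdot\nabla\phi)\|\le\|\nabla\xi\|\|\nabla\phi\|_\infty+\|\xi\|_6\|D^2\phi\|_3\le C\|\xi\|_V\|\phi\|_{W^{2,4}}\le C\|\xi\|_V\|\Delta\phi\|_4 .
\]
Interpolating $L^4$ between $L^2$ and $L^6$ proves \eqref{prod2}.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:sym}.}
By \eqref{B3}, $\|L_\theta\xi\|_V\le C\|\xi\cdot\nabla\theta\|_{3/2}\le CR^{1/2}\|\xi\|_V$.

Let $\xi,\tilde\xi$ be unit vectors in $V$. In this proof, subscripts on them denote Cartesian components. The second term in \eqref{L} is symmetric, so
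\[
\langle(L_\theta-L_\theta^*)\xi,\tilde\xi\rangle_V=\sum_{i,j}\int_\Omega\omega_{ij}\,\xi_i\tilde\xi_j\,dx,\qquad\omega_{ij}=\partial_i\theta\,\partial_j\eta-\partial_j\theta\,\partial_i\eta.
\]
By \eqref{eta}, $\|\omega_{ij}\|\le CR$. The function $\psi=\xi_i\tilde\xi_j$ belongs to $W^{1,3/2}_0$, and $\|\nabla\psi\|_{3/2}+\|\psi\|_3\le C$.

Let $\psi_\epsilon\in C_c^\infty(\Omega)$ be the mollification of $\chi_\epsilon\psi$ at scale $\epsilon/4$. By \eqref{layer},
\[
\|\nabla(\chi_\epsilon\psi)\|_{3/2}\le C,\qquad\|\psi-\psi_\epsilon\|_{3/2}\le C\epsilon.
\]
Interpolation with the $L^3$ bound gives $\|\psi-\psi_\epsilon\|\le C\epsilon^{1/2}$. Young's convolution inequality gives $\|D^2\psi_\epsilon\|\le C\epsilon^{-1-d/6}\le C\epsilon^{-3/2}$.

Taking $\phi=\eta$ in \eqref{jac}, we have $\int_\Omega\omega_{ij}\psi_\epsilon\,dx=-\langle F(\theta),X_{ij}\psi_\epsilon\rangle_V$. Therefore
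\[
\Big|\int_\Omega\omega_{ij}\psi\,dx\Big|\le CR\epsilon^{1/2}+CR^{-35}\epsilon^{-3/2}.
\]
The choice $\epsilon=R^{-16}$ gives the bound $CR^{-7}$.\qed

\end{document}
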